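\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\one{{\bf 1}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cT{{\cal T}}
\newcommand{\boproof}{\noindent {\em Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}

\title{\bf Approximation Thresholds for Norm Maximization\\ over Bipartite Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the $l_p$ norm of $d$ nonnegative weight functions can be
maximized over bipartite perfect matchings when $d$ is part of the input.
Berstein and Onn obtained the ratio $d^{1/p}$. Let $q=p/(p-1)$. Under the
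randomized exponential time hypothesis, the best exponent of $d$ attainable in
polynomial time is $1/(2p+q)$ on complete bipartite graphs, for $1<p<(3+\sqrt5)/2$,
and is $1/(p+q)$ on arbitrary bipartite graphs, for every $p>1$. In particular,
the threshold for the Euclidean norm on $K_{n,n}$ is $d^{1/6}$.
\end{abstract}

\section{Introduction}

Let $G$ be a bipartite graph with $n$ vertices on each side that has a perfect
matching. Fix a rational $p>1$ and let $q:=p/(p-1)$, so that $pq=p+q$.
This article concerns the following problem.

\vskip.2cm\noindent
{\bf Maximum Norm Bipartite Matching}. Given $G$, $d$, and integer weight
functions $w^1,\dots,w^d$ on the edges, find a perfect matching $M$ maximizing
$\|w(M)\|_p$, where $w(e):=(w^1(e),\dots,w^d(e))$ and $w(M):=\sum_{e\in M}w(e)$.

\vskip.2cm\noindent
It is a special case of the nonlinear bipartite matching problem, which Berstein
and Onn \cite{BO} studied for $G=K_{n,n}$. Their exact algorithms are polynomial
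only when $d$ is fixed. Their one positive result for variable $d$ is that, for
nonnegative weights, the problem above can be approximated with ratio $d^{1/p}$.
Here an algorithm has {\em ratio} $r$ if it outputs a perfect matching whose norm
is at least $1/r$ times the optimum. We ask for the true price of having many
objectives, and answer with matching upper and lower bounds on the exponent of $d$.

In what follows, {\em polynomial time} means polynomial in $n$, $d$ and the bit
size of the weights. Norms are compared by an oracle as in \cite{BO}; comparing
them approximately would cost only a constant factor. Implied constants may depend
on $p$.

We begin with the setting of \cite{BO}. Put $p_0:=(3+\sqrt5)/2=2.618\ldots$

\begin{theorem}\label{Complete}
For $G=K_{n,n}$ and nonnegative weights, there is a deterministic polynomial time
algorithm with ratio $O(d^{1/(2p+q)})$ if $p<p_0$, and $O(d^{1/(pq^2)})$ if
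$p>p_0$. For $p=2$ its ratio is at most $18\,d^{1/6}$.
\end{theorem}

For other graphs we get a larger exponent, but for $p\geq2$ the weights may have
either sign.

\begin{theorem}\label{Arbitrary}
For arbitrary $G$ there are deterministic polynomial time algorithms with ratio
$d^{1/(p+q)}$ for nonnegative weights, and with ratio
$O(d^{1/(p+q)}(\log 2d\cdot\log 2n)^{1/p})$ for arbitrary weights and $p\geq2$.
\end{theorem}

Our main theorem says that the exponents $1/(2p+q)$ and $1/(p+q)$ cannot be
lowered. It assumes the {\em randomized exponential time hypothesis} (rETH): for
some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of
3-CNF formulas with $N_0$ clauses in time $O(2^{c_0N_0})$; see \cite{IPZ}.

\begin{theorem}\label{Hard}
Assume rETH. For every rational $p>1$ and every $\varepsilon>0$ there is a
$\gamma>0$ such that no randomized algorithm running in time
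$\exp((\log L)^{1+\gamma})$ on inputs of length $L$ achieves
\begin{enumerate}
\item the ratio $d^{1/(2p+q)-\varepsilon}$ for $G=K_{n,n}$, or
\item the ratio $d^{1/(p+q)-\varepsilon}$ for arbitrary bipartite $G$.
\end{enumerate}
This holds already for weights in $\{0,1\}$ and instances with
$\log n\leq d^{\varepsilon}$.
\end{theorem}

Thus, under rETH, the exponent for nonnegative weights on $K_{n,n}$ is settled for
all $p<p_0$. On arbitrary graphs it is settled for all $p$, and for $p\geq2$
negative weights do not raise it. For every $p$, the complete graph is strictly
easier than an arbitrary one. The results for $K_{n,n}$ also hold for bases of
matroids. We do not determine the exponent on $K_{n,n}$ for $p>p_0$ or for weights
of both signs, nor the exponent on arbitrary graphs for weights of both signs and
$p<2$.

Section 2 reviews related problems and the sources of our methods, and proves the
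easy first half of Theorem \ref{Arbitrary}. Section 3 treats complete graphs and
proves Theorem \ref{Complete}. Section 4 treats weights of both signs and completes
Theorem \ref{Arbitrary}. Section 5 contains the two reductions that prove
Theorem \ref{Hard}.

\section{Variants and Earlier Work}

The algorithm of \cite{BO} maximizes each $w^k$ separately. Berstein, Lee, Onn and
Weismantel \cite{BLOW} extended it to other norms and to any family over which
linear optimization is tractable. For a general convex body accessed through an
oracle, the best ratio for the Euclidean radius is of order $\sqrt{d/\log d}$
\cite{BGKKLS}. For polytopes given by inequalities, norm maximization is NP-hard
\cite{BGKL}, and its complexity with parameter $d$ is studied in \cite{KKW}.

Two special cases of our problem have been studied for their hardness. One is
choosing signs to maximize the norm of a sum of vectors \cite{BV}. The other, with
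$p=2$ and nonnegative weights, is the collision value of a projection game
\cite{DS}. We know of no earlier lower bound for our problem that is a fixed power
of $d$.

All our algorithms have a common form. To {\em probe} $z\in\Z^d$ means to compute
and record perfect matchings maximizing and minimizing $\langle z,w(M)\rangle$. The
output is a recorded matching of largest norm, and $A$ always denotes that norm.
By H\"older's inequality,
\begin{equation}\label{probe}
|\langle z,w(M)\rangle|\ \leq\ A\,\|z\|_q
\qquad\mbox{for every probed $z$ and every perfect matching $M$.}
\end{equation}
The algorithm of \cite{BO} probes the unit vectors. One more probe already helps.
The following observation may well be folklore.

\begin{proposition}\label{Easy}
For nonnegative weights and any $G$, probing the unit vectors and the all-ones
vector gives the ratio $d^{1/(p+q)}$.
\end{proposition}
\boproof
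For any $y=w(M)$, (\ref{probe}) gives
$\|y\|_p^p\leq\|y\|_\infty^{p-1}\|y\|_1\leq d^{1/q}A^p$.
\eoproof

This works for any family with a linear optimization algorithm. Theorem
\ref{Hard} shows that it is optimal already for bipartite perfect matchings.

Several of our tools come from elsewhere. Taking the best of three strategies, one
of which guesses a piece of the optimum, recalls the Label Cover algorithm of
\cite{CHK}. Input vectors serve as trial directions for matrix norms in
\cite{GMU,HT}. Lemma \ref{Greedy} adapts the greedy analysis of \cite{NWF}. The
random blocks of clauses in Section 5 are those of Dinur and Manurangsi \cite{DM},
in the tradition of birthday repetition \cite{AIM}, and Lemma \ref{List} uses the
container method of Kleitman and Winston \cite{KW}. The hardness result of
\cite{DM} is polynomial in the number of variables, but has superpolynomial
alphabets. For us the alphabet counts toward $d$, so we have to shrink it, and to
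do so with no loss in the exponent.

\section{Maximization over Complete Graphs}

In this section $G=K_{n,n}$ and the weights are nonnegative. We use completeness
only through the fact that every matching extends to a perfect one. For
$S\subseteq[d]:=\{1,\dots,d\}$ write $y(S):=\sum_{k\in S}y_k$, and define
$$\psi(S)\ :=\ \max_M\ \sum_{e\in M}\ \max_{k\in S}w^k(e)\,,\qquad
\psi(\emptyset):=0\,.$$
Each value of $\psi$ is found by solving one linear matching problem. Let
$S_0:=\emptyset$, and obtain $S_{t+1}$ from $S_t$ by adding a new index that
maximizes $\psi$.

\begin{lemma}\label{Greedy}
If $|S|=s$ then $\psi(S)\leq3\psi(S_s)$.
\end{lemma}
\boproof
Let $I$ attain $\psi(S)$, and split it into parts $I_k$, $k\in S$, with
$\psi(S)=\sum_kw^k(I_k)$. Fix $t<s$ and let $J$ attain $\psi(S_t)$. Let $J_k$
consist of the edges of $J$ that have a vertex covered by $I_k$. Then
$(J\setminus J_k)\cup I_k$ is a matching, so
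$$\psi(S_t\cup\{k\})-\psi(S_t)\ \geq\ w^k(I_k)-\sum_{e\in J_k}\max_{j\in S_t}w^j(e)\,.$$
Each edge of $J$ lies in at most two of the sets $J_k$. Summing over $k\in S$
gives
\begin{equation}\label{gain}
s\,(\psi(S_{t+1})-\psi(S_t))\ \geq\ \psi(S)-2\psi(S_t)\ \geq\ \psi(S)-2\psi(S_s)\,.
\end{equation}
Summing over $t<s$ gives $\psi(S_s)\geq\psi(S)-2\psi(S_s)$.
\eoproof

The exponent comes from the next inequality on set systems.

\begin{lemma}\label{Sets}
Let $\cT$ be a finite multiset of subsets of $[d]$, and let $y_k$ be the number of
its members containing $k$. Suppose that, for some $A>0$,
\begin{enumerate}
\item[(i)] $y([d])\leq Ad^{1/q}$;
\item[(ii)] $y(T)\leq A|T|^{1/q}$ for every $T\in\cT$;
\item[(iii)] every $S\subseteq[d]$ meets at most $A|S|^{1/q}$ members of $\cT$.
\end{enumerate}
Then $\|y\|_p=O(Ad^{1/(2p+q)})$ if $p<p_0$, and $\|y\|_p=O(Ad^{1/(pq^2)})$ if
$p>p_0$. For $p=2$ we have $\|y\|_2\leq\sqrt{34}\,Ad^{1/6}$.
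\end{lemma}
\boproof
For $\theta>0$ put $H:=\{k:y_k\geq\theta A\}$, $m:=|H|$ and
$R(\theta):=m\theta^p$. Then
$\|y/A\|_p^p=p\int_0^\infty R(\theta)\,d\theta/\theta$. We claim that, with
$\beta:=(q+1-p)/q$,
\begin{equation}\label{two}
R(\theta)\ \leq\ \min\{\,d^{1/q}\theta^{p-1},\ 8\,d^{1/q^2}\theta^{-\beta}\,\}\,.
\end{equation}
We may assume $m\geq1$. The first bound follows from $m\theta A\leq y([d])$ and (i).

For the second, put $g:=R(\theta)/4^p$ and call $T\in\cT$ {\em small} if
$|T\cap H|\leq g$. If $g\geq1$, let $S$ contain each element of $H$ independently
with probability $1/g$. A small $T$ meets $S$ with probability at least
$1-e^{-|T\cap H|/g}\geq|T\cap H|/(2g)$. By (iii) and Jensen's inequality,
$$\sum_{T\ {\rm small}}|T\cap H|\ \leq\ 2gA\,(m/g)^{1/q}\ =\ m\theta A/2\,.$$
If $g<1$ this sum is zero. Since $\sum_T|T\cap H|=y(H)\geq m\theta A$, the sets
that are not small contribute at least $m\theta A/2$. For such a set, (ii) gives
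$\theta|T\cap H|\leq|T|^{1/q}$, and so $|T|\geq\theta^qg^{q-1}|T\cap H|$. Now (i)
gives
$$d^{1/q}\ \geq\ {1\over A}\sum_{T\in\cT}|T|\ \geq\ {1\over2}\,\theta^{q+1}g^{q-1}m
\ =\ {\theta^{q+1-p}R(\theta)^q\over2\cdot4^q}\,,$$
which proves (\ref{two}).

We have $\beta>0$ exactly when $p<p_0$. In that case split the integral at
$\theta_0:=d^{-1/(2p+q)}$, where
$d^{1/q}\theta_0^{p-1}=d^{1/q^2}\theta_0^{-\beta}=d^{1/(q+1)}$. We get
$$\|y/A\|_p^p\ \leq\ p\left({1\over p-1}+{8\over\beta}\right)d^{1/(q+1)}\,.$$
Here $p(q+1)=2p+q$, and for $p=2$ the constant is $34$. If $p>p_0$ then $\beta<0$.
Since (iii) gives $y_k\leq A$, we have $R(\theta)=0$ for $\theta>1$, and the
integral is $O(d^{1/q^2})$.
\eoproof

\noindent{\em Proof of Theorem \ref{Complete}.}
For an edge $e$ and an integer $t\geq1$ let $T(e,t):=\{k:w^k(e)\geq t\}$. Each
edge has at most $d$ distinct nonempty sets of this form. The algorithm has three
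steps.
\begin{enumerate}
\item Probe the all-ones vector.
\item Probe the indicator vector of every nonempty set $T(e,t)$.
\item For $s=1,\dots,d$, record a perfect matching attaining $\psi(S_s)$.
\end{enumerate}
Let $M^*$ be optimal, and let $\cT$ be the multiset of nonempty sets $T(e,t)$ with
$e\in M^*$ and $t\geq1$. The vector $y$ of Lemma \ref{Sets} is then $w(M^*)$.
Conditions (i) and (ii) follow from (\ref{probe}).

Let $|S|=s$, and let $J$ be the recorded matching that attains $\psi(S_s)$. The
number of members of $\cT$ meeting $S$ is
$$\sum_{e\in M^*}\max_{k\in S}w^k(e)\ \leq\ \psi(S)\ \leq\ 3\psi(S_s)\ \leq\
3\sum_{k\in S_s}w^k(J)\ \leq\ 3As^{1/q}\,.$$
So Lemma \ref{Sets} applies with $3A$ in place of $A$, and $3\sqrt{34}<18$.
\eoproof

The same proof applies to the matchings, not necessarily perfect, of any graph. It
also applies to the bases of a matroid. There
$\psi(S)=\sum_{t\geq1}{\rm rank}\,\bigcup_{k\in S}\{e:w^k(e)\geq t\}$ is monotone
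and submodular, which implies (\ref{gain}).

\begin{example}\rm
Let $p=2$ and $d=g^3$, and let $\cT$ consist of $g$ disjoint sets of size $g$. All
three conditions of Lemma \ref{Sets} hold with $A=\sqrt g$, each with equality for
some set, while $\|y\|_2=g=Ad^{1/6}$. The reduction of Section 5.2 hides a vector
of this shape, with $g^2$ equal entries among $g^3$ coordinates.
\end{example}

\section{Maximization over Arbitrary Graphs}

In this section $G$ and the weights are arbitrary, and $p\geq2$. The algorithm
uses the dual solutions of a first set of probes to define edge lengths. It then
probes closed walks made of shortest paths. The next lemma supplies the first set.

\begin{lemma}\label{Directions}
One can list, in time polynomial in $d$, a probability distribution on vectors
$\xi\in\Z^d$ such that $\E\xi=0$, $\E\|\xi\|_q\leq d^{1/q}$, and
$\|v\|_q\leq\Gamma\,\E|\langle\xi,v\rangle|$ for all $v\in\R^d$, where
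$\Gamma:=4\sqrt3\,(1+\log_2d)$.
\end{lemma}
\boproof
Choose $j$ uniformly from $\{0,\dots,\lfloor\log_2d\rfloor\}$. Let $S\subseteq[d]$
contain each index with probability $2^{-j}$, pairwise independently.
Independently of $S$, choose uniform 4-wise independent signs $\epsilon_k$. Sample
spaces of polynomial size for both are standard \cite{ABI}. Put
$\xi_k:=2^{\lfloor j/q\rfloor}\epsilon_k$ for $k\in S$ and $\xi_k:=0$ otherwise.
Then $\E\xi=0$, and given $j$ we have
$\E\|\xi\|_q\leq2^{j/q}(\E|S|)^{1/q}=d^{1/q}$.

Given $S$, the sum $X=\sum_{k\in S}\epsilon_kv_k$ satisfies
$\E X^4\leq3(\E X^2)^2$. By H\"older's inequality,
$\E|X|\geq(\E X^2/3)^{1/2}\geq\max_{k\in S}|v_k|/\sqrt3$. Let $v^*_i$ be the $i$th
largest of the $|v_k|$. Given $j$, the number of the top $2^j$ indices that lie in
$S$ has mean $1$ and second moment at most $2$, so it is positive with probability
at least $1/2$. Hence, given $j$,
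$\E|\langle\xi,v\rangle|\geq2^{j/q}v^*_{2^j}/(4\sqrt3)$. Finally,
$\|v\|_q\leq\sum_j2^{j/q}v^*_{2^j}$.
\eoproof

\noindent{\em Proof of Theorem \ref{Arbitrary}.}
The first assertion is Proposition \ref{Easy}. For the second, probe the unit
vectors and all the vectors $\xi$ of Lemma \ref{Directions}. For each $\xi$,
linear programming duality gives vertex potentials $\pi$, summing to
$\max_M\langle\xi,w(M)\rangle$, with slacks
$r_\xi(uv):=\pi_u+\pi_v-\langle\xi,w(uv)\rangle\geq0$. Define the length of an
edge by $\ell(e):=\E\,r_\xi(e)$. Since $\E\xi=0$, every perfect matching $M$ has
\begin{equation}\label{length}
\ell(M)\ =\ \E\max_{M'}\langle\xi,w(M')\rangle\ \leq\ Ad^{1/q}\,.
\end{equation}
For a walk $P$, let $w[P]$ be the sum of the vectors $\pm w(e)$ along it, with a
plus sign for steps from left to right and a minus sign for the others. On a closed
walk the potentials cancel, so $|\langle\xi,w[P]\rangle|\leq r_\xi(P)$. Therefore
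\begin{equation}\label{closed}
\|w[P]\|_q\ \leq\ \Gamma\,\ell(P)\qquad\mbox{for every closed walk $P$.}
\end{equation}
For $u,v$ in the same component fix an $\ell$-shortest path $P_{uv}$, with $P_{vu}$
its reverse and $P_{uu}$ trivial. Call a closed walk {\em basic} if it is an edge
$uv$ followed by $P_{vu}$, or a triangle $P_{uv}P_{vx}P_{xu}$. The algorithm ends
by probing $w[B]$ for each of the $O(n^3)$ basic walks $B$.

Let $C$ be a directed traversal of a cycle. Replace each edge $uv$ of $C$ by
$P_{uv}$. This splits off basic walks of total length at most $2\ell(C)$. Next
group consecutive paths into disjoint pairs $P_{uv},P_{vx}$, and replace each pair
by $P_{ux}$. This splits off triangles of total length at most $2\ell(C)$, and does
not lengthen the remaining closed walk. After at most $\lceil\log_22n\rceil$ such
rounds only a trivial path remains. So $w[C]$ is a sum of vectors $w[B]$ over basic
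walks of total length $O(\log2n)\,\ell(C)$.

Let $M^*$ be optimal, let $M_0$ be any recorded matching, and put
$y:=w(M^*)-w(M_0)$. Apply the last paragraph to the cycles of $M^*\triangle M_0$.
By (\ref{length}) we get $y=\sum_Bw[B]$ with
$\sum_B\ell(B)=O(Ad^{1/q}\log2n)$. By (\ref{probe}) and (\ref{closed}),
$$\|y\|_2^2\ =\ \sum_B\langle w[B],y\rangle\ \leq\ 2A\sum_B\|w[B]\|_q
\ =\ O(A^2d^{1/q}\,\Gamma\log2n)\,.$$
Also $\|y\|_\infty\leq2A$. The theorem follows from
$\|y\|_p^p\leq\|y\|_\infty^{p-2}\|y\|_2^2$ and $\|w(M^*)\|_p\leq A+\|y\|_p$.
\eoproof

\section{Intractability}

We use the quasi-linear PCP theorem \cite{BS,Din} in the form given in
\cite[Theorem 6]{DM}. There are constants $\eta,\Delta>0$ and a polynomial time map
taking a 3-CNF formula with $N_0$ clauses to a 3-CNF formula $\varphi$ with
$N\leq N_0(\log N_0)^{O(1)}$ clauses, in which each variable occurs in at most
$\Delta$ clauses. If the original formula is satisfiable then so is $\varphi$ (the
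{\em yes case}). Otherwise every assignment violates at least $\eta N$ clauses of
$\varphi$ (the {\em no case}).

Each of our two reductions builds an instance from $\varphi$ in randomized time
$2^{O(N^{1-\gamma})}$, for some $\gamma=\gamma(p,\varepsilon)>0$. The instance has
$\log n\leq N\leq d^\varepsilon$. With probability $1-o(1)$, its optimum is below
an explicit bound in the no case, and exceeds that bound by more than the claimed
ratio in the yes case. An algorithm as in Theorem \ref{Hard} would then tell the
two cases apart in time $2^{O(N^{1-\gamma^2})}=2^{o(N_0)}$, contrary to rETH.

From now on $N$ is large, and implied constants may depend on $p$ and
$\varepsilon$.

\subsection{Blocks and filters}

Form $K$ {\em blocks} by putting each clause into each block independently with
probability $\rho$. A {\em token} consists of a block together with an assignment
to its variables that satisfies all its clauses. Two tokens {\em conflict} if they
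disagree on some variable.

\begin{lemma}\label{Blocks}
Let $K\leq N^{1/5}$, $\rho\geq1/K$ and $\rho h\to\infty$, and put
$c:=\eta/(96\Delta)$. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] Each block has at most $2\rho N$ clauses, and so at most $2^{6\rho N}$
tokens.
\item[(b)] In the no case, for any set $B$ of at least $h$ blocks and any choice of
one token for each of them, at least $c|B|^2$ ordered pairs of these tokens
conflict.
\end{enumerate}
\end{lemma}
\boproof
Note that $\rho^2N\geq N^{3/5}$. Part (a) follows from Chernoff's bound.

For distinct blocks $b,b'$, count the ordered pairs of distinct clauses, the first
in $b$ and the second in $b'$, that share a variable. Given a block $b$ satisfying
(a), this count is a sum of independent terms in $[0,3\Delta]$, with mean at most
$6\Delta\rho^2N$. So with probability $1-o(1)$ all these counts are at most
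$12\Delta\rho^2N$.

Say that $B$ {\em covers} a clause if the clause lies in at least $\rho|B|/2$
blocks of $B$. For fixed $B$ with $|B|\geq h$, the clauses are uncovered
independently, each with probability at most $e^{-\rho h/8}\leq\eta/4$. Hence more
than $\eta N/2$ are uncovered with probability at most $e^{-\eta^2N/8}$. As there
are at most $2^K$ sets $B$, with probability $1-o(1)$ this happens for none.

Now fix $B$ and the tokens, and let $\nu$ be the number of conflicting ordered
pairs. Let each covered clause independently pick a random block of $B$ containing
it, and take the values of its variables from the token of that block. Two clauses
{\em clash} if they take different values for a common variable. The covered
clauses that are in no clash can be satisfied simultaneously. So there are always
at least $\eta N/2$ clashing ordered pairs. On the other hand, their expected
number is at most $\nu\cdot12\Delta\rho^2N\cdot(2/(\rho|B|))^2$. This gives
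$\nu\geq c|B|^2$.
\eoproof

We fix blocks with these properties. Both reductions combine tokens into
{\em words}. There are far too many words to give each its own coordinate, so we
compress them at random. Each word $\omega$ will have a {\em zone}
$Z(\omega)\subseteq[d]$. Its {\em filter} $F(\omega)$ contains each element of
$Z(\omega)$ with probability $1/s$, independently over all words and elements.

If $X$ is a sum of independent indicator variables with mean at most $\mu$, then
$\E e^X\leq e^{2\mu}$, and so
\begin{equation}\label{tail}
\Pr[X>2\mu+2N]\ \leq\ e^{-2N}\,.
\end{equation}
The next lemma says that any set of coordinates is hit unusually often only through
a short list of words.

\begin{lemma}\label{Filters}
Fix a family of at most $e^N$ sets of words, called {\em bundles}. With probability
$1-o(1)$, for every $S\subseteq[d]$ there is a union $\cH$ of fewer than $d$
bundles such that every bundle $\lambda$ satisfies
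$$\sum_{\omega\in\lambda\setminus\cH}|S\cap F(\omega)|\ \leq\
{2\over s}\sum_{\omega\in\lambda}|S\cap Z(\omega)|+2N\,.$$
\end{lemma}
\boproof
If the claim fails for $S$, we can pick bundles $\lambda_1,\dots,\lambda_d$ in turn
so that $\lambda_i$ violates the inequality for
$\cH=\lambda_1\cup\dots\cup\lambda_{i-1}$. For a fixed $S$ and a fixed sequence,
these $d$ events involve disjoint sets of words, so they are independent. By
(\ref{tail}) each has probability at most $e^{-2N}$. The total failure probability
is at most $2^de^{Nd}e^{-2Nd}=o(1)$.
\eoproof

\subsection{Complete graphs}

Fix a rational $0<\delta<\min\{\varepsilon,1\}/10$, and use Lemma \ref{Blocks} with
$$a:=\lfloor N^{1/10}\rfloor\,,\qquad K:=a^2\,,\qquad\rho:=a^{-1-\delta}\,,\qquad
h:=\lceil a^{1+2\delta}\rceil\,.$$
Put $t:=\lceil a^{3\delta}\rceil$. A {\em labelling} of a set of blocks is a choice
of one token for each of them, with no two in conflict.

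\begin{lemma}\label{List}
In the no case, let $\cL$ be any set of $\Lambda\leq a^{O(1)}$ tokens. A uniformly
random set $I$ of $a$ blocks has a labelling containing at least $t$ tokens of
$\cL$ with probability at most $2^{-t}$.
\end{lemma}
\boproof
For $R\subseteq\cL$ let $R_b$ be the set of its tokens in block $b$, and let
$B(R):=\{b:R_b\neq\emptyset\}$. Suppose $|B(R)|\geq h$. Apply Lemma
\ref{Blocks}(b) to independent uniform choices from the sets $R_b$. By averaging,
some $\sigma\in R$ satisfies $\sum_{b\in B(R)}f_b\geq c|B(R)|$, where $f_b$ is the
fraction of $R_b$ that conflicts with $\sigma$. Let $\sigma(R)$ be the first such
token in some fixed order.

Given a conflict-free $Q\subseteq\cL$, start with $R:=\cL$ and repeat the following
while $|B(R)|\geq h$. If $\sigma(R)\notin Q$, delete it from $R$. Otherwise
{\em mark} it, and delete from $R$ all tokens that conflict with it. The set $R$
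shrinks at each step and always contains $Q$. Its final value is determined by the
set of marked tokens.

Consider $\Psi:=\sum_b\ln(1+|R_b|)$, which is at most $|B(R)|\ln(1+\Lambda)$. A
marking step lowers the term of block $b$ by at least $f_b/2$. So it lowers $\Psi$
by at least $c|B(R)|/2\geq c\Psi/(2\ln(1+\Lambda))$. Initially
$\Psi\leq K\ln(1+\Lambda)$, and $\Psi\geq\ln2$ as long as the process runs. Hence
only $O(\log^2a)$ tokens are marked.

It follows that there are $\exp(O(\log^3a))\leq2^t$ sets of fewer than $h$ blocks
such that the blocks of every conflict-free $Q\subseteq\cL$ lie within one of them.
The random set $I$ meets any one of these sets in at least $t$ blocks with
probability at most ${h\choose t}a^{-t}\leq(eh/(at))^t\leq4^{-t}$.
\eoproof

\noindent{\em Proof of Theorem \ref{Hard}, part 1.}
Let $r:=\lceil10/\delta\rceil$, $g:=a^r$ and $s:=\lceil g^{q-1}\rceil$. Then
$N=O(g^\delta)$ and $s^{p-1}\geq g$.

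A {\em position} is an $r$-tuple of blocks, so there are $g^2$ positions. The
coordinates are the pairs $(x,\tau)$ with $x$ a position and $\tau\in[s]$. Thus
$d=g^2s=\Theta(g^{q+1})$. A word is an $r$-tuple of tokens. Its position is the
tuple of their blocks, and its zone consists of the $s$ coordinates at that
position.

A {\em test} is an $r$-tuple $u=(I_1,\dots,I_r)$ of sets of $a$ blocks. It
{\em sees} the $g$ positions in $I_1\times\dots\times I_r$. If $U$ is the number of
tests, then each position is seen by $U/g$ of them. A {\em label} of $u$ consists
of a labelling of each $I_i$. It determines one word at every position seen by $u$,
and these $g$ words form its bundle $\lambda$.

The graph has a left vertex for each test $u$, and a right vertex for each pair
$(u,\lambda)$ of a test and one of its labels. Further vertices make the two sides
equal. The edge from $u$ to $(u,\lambda)$ has the weight vector
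$\sum_{\omega\in\lambda}\one_{F(\omega)}\in\{0,1\}^d$, and all other edges have
weight zero. There are at most $2^{rK}$ tests, each with at most $2^{6\rho Nar}$
labels. So the construction takes time $2^{O(N^{1-\delta/10})}$.

A perfect matching $M$ gives each test $u$ at most one label $\lambda_u$; put
$\lambda_u:=\emptyset$ if there is none. Let $y:=(g/U)\,w(M)$, and note that
$y\in[0,1]^d$.

In the yes case, label all tests according to one satisfying assignment. All tests
that see a position then use the same word there, so $y$ equals $1$ on the filter
of that word. These $g^2$ filters are nonempty independently, each with probability
at least $1-1/e$. With probability $1-o(1)$ we get $\|y\|_p^p\geq g^2/2$.

In the no case, we may assume that the conclusion of Lemma \ref{Filters} holds. By
(\ref{tail}) we may also assume that every filter has at most $4N$ elements. Take
any $M$ and any $S\subseteq[d]$, and let $\cH$ be given by Lemma \ref{Filters}. The
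words of $\cH$ involve a set $\cL$ of at most $rgd=a^{O(1)}$ tokens. Let $u$ be a
uniformly random test. Lemma \ref{List}, applied to each $I_i$, gives
$$\E\,|\lambda_u\cap\cH|\ \leq\ t^r+g\,r\,2^{-t}\ =\ O(g^{3\delta})\,.$$
Also $\E\sum_{\omega\in\lambda_u}|S\cap Z(\omega)|\leq|S|/g$. Therefore
$$y(S)\ =\ g\,\E\sum_{\omega\in\lambda_u}|S\cap F(\omega)|\ \leq\
{2|S|\over s}+2gN+4gN\,\E\,|\lambda_u\cap\cH|\ =\ {2|S|\over s}+O(g^{1+4\delta})\,.$$
Choose $S$ to be the set of coordinates where $y$ exceeds $4/s$. Then
$2|S|/s\leq y(S)/2$, so $y(S)=O(g^{1+4\delta})$. Hence
$$\|y\|_p^p\ \leq\ d\,(4/s)^p+y(S)\ =\ O(g^{1+4\delta})\,.$$
The optima in the two cases differ by a factor
$\Omega(g^{(1-4\delta)/p})=\Omega(d^{(1-4\delta)/(2p+q)})$, which exceeds
$d^{1/(2p+q)-\varepsilon}$.
\eoproof

The instance only asks for at most one label per test. So the same lower bound
holds for the bases of a partition matroid, and hence for the spanning trees of a
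multigraph.

\subsection{Arbitrary graphs}

In the last reduction a single label supplies words for $g$ of the $g^2$ positions,
and the algorithm of Section 3 exploits this. A sparse graph can instead encode a
game with many rounds, whose outcome is a single word. The key point is that the
rounds are ordered while the outcome is not.

Fix $\delta$ as before. Put $D:=\lceil4/\varepsilon\rceil$, $C:=2qD$ and
$\kappa:=\lceil C/\delta\rceil+1$. Use Lemma \ref{Blocks} with
$$T:=\lfloor N^{1/(5\kappa+5)}\rfloor\,,\quad r:=T^\kappa\,,\quad K:=rT\,,\quad
\rho:={1\over rT^\delta}\,,\quad h:=\lceil rT^{2\delta}\rceil\,.$$

\noindent{\bf The game.}
There are $r$ rounds. In round $i$ the verifier names a block $b_i$, chosen
uniformly from those not yet named. The prover either resigns, or answers with a
token $\sigma_i$ of $b_i$ that conflicts with none of his earlier answers. The
{\em position} of the play is the set $\{b_1,\dots,b_r\}$; the verifier completes
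it even after a resignation. If the prover does not resign, the {\em word} of the
play is the set $\{\sigma_1,\dots,\sigma_r\}$.

\vskip.2cm
The number of positions is $m:={K\choose r}$, and $T^r\leq m\leq(eT)^r$. In the yes
case the prover can confine himself to $m$ words. In the no case he can hardly
steer the play into a list of any comparable size.

\begin{lemma}\label{Game}
In the no case, for every set $\cH$ of at most $T^{Cr}$ words and every strategy of
the prover, the play ends with a word in $\cH$ with probability at most
$m^{-1+5\delta}$.
\end{lemma}
\boproof
We may assume that the strategy is deterministic. Let $W>0$ be the number of
sequences $(b_1,\dots,b_r)$ that lead to a word in $\cH$, and choose one of them
uniformly. Probabilities and entropies below refer to this choice, and $\omega$ is
the resulting word. Put $\theta:=T^{-C/\delta}$ and
$$\mu_i(\sigma):=\Pr[\sigma\in\omega\mid b_1,\dots,b_i]\,,\qquad
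L_i:=\{\sigma:\ \mu_j(\sigma)\geq\theta\ \mbox{ for some }0\leq j\leq i\}\,.$$

{\em Most answers lie in $L_{i-1}$.} Given $b_1,\dots,b_{i-1}$, revealing $b_i$
confines $\omega$ to the words containing $\sigma_i$, an event that had probability
$\mu_{i-1}(\sigma_i)$. Hence the conditional mutual information satisfies
$$I(b_i;\omega\mid b_1,\dots,b_{i-1})\ \geq\ \E\log(1/\mu_{i-1}(\sigma_i))\,.$$
The left sides sum to at most $H(\omega)\leq Cr\log T$. So the expected number of
rounds with $\sigma_i\notin L_{i-1}$ is at most
$Cr\log T/\log(1/\theta)=\delta r$.

{\em The set $L_r$ is small.} For each token, $\mu_i(\sigma)$ is a nonnegative
martingale. By the maximal inequality,
$\Pr[\sigma\in L_r]\leq\mu_0(\sigma)/\theta$. Since $\sum_\sigma\mu_0(\sigma)=r$,
we get $\E|L_r|\leq r/\theta$.

{\em Most blocks are predictable.} Let $R_i$ consist of the tokens of $L_i$ that
conflict with none of $\sigma_1,\dots,\sigma_i$. Call a token of $R_i$ {\em loud}
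if it conflicts with at least $ch$ tokens of $R_i$, and {\em quiet} otherwise. Let
$Q_i$ be the set of blocks that have a quiet token in $R_i$. It is determined by
$b_1,\dots,b_i$. Moreover $|Q_i|<h$, since otherwise quiet tokens of $h$ different
blocks would contradict Lemma \ref{Blocks}(b).

If $\sigma_i\in L_{i-1}$, then $\sigma_i\in R_{i-1}$ by the rules of the game. If
it is quiet there, then $b_i\in Q_{i-1}$. If it is loud, then at least $ch$ tokens
of $R_{i-1}\subseteq L_r$ are excluded from $R_j$ for all $j\geq i$. So the
expected number of loud answers is at most $r/(\theta ch)$. This is at most
$\delta r$, because $\theta h\geq T$. Altogether,
$\sum_i\Pr[b_i\notin Q_{i-1}]\leq2\delta r$.

To specify $b_i$, first say whether it lies in $Q_{i-1}$. This gives
$$\log W\ =\ \sum_iH(b_i\mid b_1,\dots,b_{i-1})\ \leq\
r\log(2h)+2\delta r\log(K/h)\,.$$
The verifier has at least $(K/2)^r$ equally likely sequences, and
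$h/K\leq2T^{2\delta-1}$. So the probability in the lemma is at most
$$4^r(h/K)^{(1-2\delta)r}\ \leq\ 8^r\,T^{-(1-4\delta)r}\ \leq\ m^{-1+5\delta}\,,$$
where the last step holds once $T^\delta\geq8e$.
\eoproof

\noindent{\em Proof of Theorem \ref{Hard}, part 2.}
Play the game $D$ times in succession. Call these plays {\em stages}; answers in
different stages are allowed to conflict. Words of different stages are regarded as
distinct. Put $s:=\lceil m^{q-1}\rceil$. The coordinates are the tuples
$(x_1,\dots,x_D,\tau)$, where the $x_j$ are positions and $\tau\in[s^D]$. Thus
$$d=(ms)^D=\Theta(m^{qD})\,,\qquad d\leq T^{Cr}\,.$$
The zone of a word of stage $j$ with position $x$ consists of the coordinates with
$x_j=x$. The bundles are the single words. The {\em outcome} is the set
$F(\omega_1)\cap\dots\cap F(\omega_D)$, where $\omega_j$ is the word of stage $j$.
It is empty if the prover resigns.

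{\em The graph.} We turn the game tree into a series-parallel directed graph. A
leaf becomes a path of two arcs, the first of which has the indicator of the
outcome as its weight vector. At a move of the prover we join the graphs of the
children in parallel, and at a move of the verifier we join them in series. All
other weights are zero. The paths from the source to the sink correspond to the
deterministic strategies of the prover. The weight of such a path is a fixed
multiple of the vector $y$ whose entry at a coordinate $z$ is
$$y_z\ :=\ m^D\Pr[\,z\mbox{ lies in the outcome}\,]\,.$$

Now take a left copy of every vertex except the sink, and a right copy of every
vertex except the source. Replace each arc $uv$ by an edge of the same weight from
the left copy of $u$ to the right copy of $v$. Join the two copies of each inner
vertex by an edge of weight zero. As the directed graph is acyclic, the perfect
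matchings of this bipartite graph correspond to the source-sink paths, with the
same weights. The tree has $(K2^{6\rho N})^{O(rD)}$ nodes, and $\rho r=T^{-\delta}$.
So the construction takes time $2^{O(N^{1-\gamma})}$ for some $\gamma>0$.

{\em The yes case.} Let the prover follow one satisfying assignment. His words then
depend only on the stages and positions. For each tuple $(x_1,\dots,x_D)$, each of
its $s^D$ coordinates lies in all $D$ of his filters with probability $s^{-D}$, and
then has $y_z=1$. These events are independent over all coordinates. So with
probability $1-o(1)$ we have $\|y\|_p^p\geq m^D/2$.

{\em The no case.} We may assume that the conclusion of Lemma \ref{Filters} holds.
There are fewer than $e^N$ tuples $(\omega_1,\dots,\omega_D)$, and the outcome of
each has expected size $1$. By (\ref{tail}) we may assume that every outcome has at
most $4N$ elements. For $S\subseteq[d]$ and $0\leq j\leq D$, define
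$$V_j(S)\ :=\ m^{D-j}\,\max\ \E\,\min\{\,4N,\
|S\cap F(\omega_{j+1})\cap\dots\cap F(\omega_D)|\,\}\,.$$
The maximum is over all strategies for the last $D-j$ stages, and a resignation
counts as zero. Every strategy has $y(S)\leq V_0(S)$. A given coordinate survives
only if all the remaining positions match it, so $V_j(S)\leq|S|$. Also
$V_{j-1}(S)\leq m\max\E\,V_j(S\cap F(\omega_j))$, with the maximum over strategies
for stage $j$.

We show by downward induction on $j$ that $V_j(S)\leq c_j|S|^{1/q}$ for all $S$,
where
$$c_D:=4N\,,\qquad c_{j-1}:=(m^{5\delta}+4)\,c_j+4Nm\,.$$
The case $j=D$ is clear. For the inductive step let $S\neq\emptyset$, and let $\cH$
be given by Lemma \ref{Filters}, so that $|\cH|<d\leq T^{Cr}$. Let $S'$ be the set
of elements of $S$ whose entry $x_j$ equals the position played in stage $j$. That
position is uniform, so $\E|S'|=|S|/m$.

By Lemma \ref{Game}, $\omega_j\in\cH$ with probability at most $m^{-1+5\delta}$,
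and in that event we use $V_j(S\cap F(\omega_j))\leq c_j|S|^{1/q}$. If
$\omega_j\notin\cH$, then $|S\cap F(\omega_j)|\leq\max\{4|S'|/s,\,4N\}$. The two
bounds on $V_j$ then give
$$V_j(S\cap F(\omega_j))\ \leq\ c_j\,(4|S'|/s)^{1/q}+4N\,.$$
By Jensen's inequality and $ms\geq m^q$, we have
$\E(4|S'|/s)^{1/q}\leq4|S|^{1/q}/m$. Adding the two contributions and multiplying
by $m$ completes the induction.

Thus $y(S)\leq c_0|S|^{1/q}$ for all $S$, with $c_0=O(Nm^{1+5\delta D})$. The $i$th
largest entry of $y$ is therefore at most $c_0\,i^{-1/p}$. Since $m\geq2^r$ and
$r=N^{\Omega(1)}$, both $N$ and $\ln d$ are $m^{o(1)}$. Hence
$$\|y\|_p\ \leq\ c_0\,(1+\ln d)^{1/p}\ \leq\ m^{2+5\delta D}\,.$$
The optima in the two cases differ by a factor
$\Omega(m^{D/p-2-5\delta D})=\Omega(d^{\alpha})$, where
$$\alpha\ =\ {1\over pq}-{2\over qD}-{5\delta\over q}\ >\ {1\over p+q}-\varepsilon\,.$$
This proves part 2.
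\eoproof

\begin{thebibliography}{99}
\small

\bibitem{AIM}
S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins,
Proc. CCC (2014).

\bibitem{ABI}
N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for
the maximal independent set problem, J. Algorithms 7 (1986).

\bibitem{BS}
E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity,
SIAM J. Comput. 38 (2008).

\bibitem{BLOW}
Y. Berstein, J. Lee, S. Onn and R. Weismantel, Nonlinear optimization for matroid
intersection and extensions, arXiv:0807.3907.

\bibitem{BO}
Y. Berstein and S. Onn, Nonlinear bipartite matching, Discrete Optim. 5 (2008);
arXiv:math/0605610.

\bibitem{BV}
A. Bhaskara and A. Vijayaraghavan, Approximating matrix $p$-norms, arXiv:1001.2613.

\bibitem{BGKL}
H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational
complexity of norm-maximization, Combinatorica 10 (1990).

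\bibitem{BGKKLS}
A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits,
Deterministic and randomized polynomial-time approximation of radii,
Mathematika 48 (2001).

\bibitem{CHK}
M. Charikar, M. Hajiaghayi and H. Karloff, Improved approximation algorithms for
Label Cover problems, Algorithmica 61 (2011).

\bibitem{Din}
I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

\bibitem{DM}
I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and Directed
Steiner Network, arXiv:1805.03867.

\bibitem{DS}
I. Dinur and D. Steurer, Analytical approach to parallel repetition,
Proc. STOC (2014).

\bibitem{GMU}
L. Guth, D. Maldague and J. Urschel, Estimating the matrix $p\to q$ norm,
SIAM J. Matrix Anal. Appl. (2025).

\bibitem{HT}
S. B. Hopkins and S. Tiegel, Algorithms with polynomially-improved approximation
factors for the $2\to q$ norm, and applications, arXiv:2605.25303.

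\bibitem{IPZ}
R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential
complexity?, J. Comput. System Sci. 63 (2001).

\bibitem{KW}
D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles,
Discrete Math. 41 (1982).

\bibitem{KKW}
C. Knauer, S. K\"onig and D. Werner, Fixed parameter complexity and
approximability of norm maximization, arXiv:1307.6414.

\bibitem{NWF}
G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, An analysis of approximations for
maximizing submodular set functions I, Math. Programming 14 (1978).

\end{thebibliography}

\end{document}
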